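# The length of conforming decompositions, anti-Hadamard matrices, and doubly stochastic matrices spanned by few diagonals

Claude

*Autonomous unpublished manuscript*

A conforming decomposition of a doubly stochastic matrix represents it as a convex combination of permutation matrices. Suppose that the matrix is a linear combination of $k$ permutation matrices, with coefficients of either sign. We show that it has a conforming decomposition with at most $2k(\sqrt k/2)^k$ terms, whatever its order, and that $k^{(1/2-o(1))k}$ terms may be needed even if only one coefficient is negative. When $k$ is a power of two, the upper bound is sharp within a factor $2^{o(k)}$. For matrices of large order $n\ge k$, the trivial bound $kn$ is sharp within a factor depending only on $\varepsilon$ once $k\ge(2+\varepsilon)\log n/\log\log n$, and the constant 2 cannot be lowered. For paths in acyclic graphs, the corresponding worst-case number of terms lies between $2^{k-o(k)}$ and $4^{k+o(k)}$.

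*Key words:* Conforming Decompositions, Pseudodiagonals, Doubly Stochastic Matrices, Anti-Hadamard Matrices, Flows.

## 1. Introduction

A vector $y$ *conforms* to a vector $x$ if $x_iy_i>0$ whenever $y_i\ne0$. A nonzero solution of a linear system has *minimal support* if no other nonzero solution has a support properly contained in its own. Golitschek, Rothblum and Schneider (1983, Theorem 2.2) proved that every solution $x$ of $A\xi=b$, where $b\neq0$, has a *conforming decomposition*. That is, $x$ is a convex combination of minimal-support solutions plus a sum of minimal-support solutions of $A\xi=0$, all conforming to $x$. In their study of scalings they applied this to *pseudodiagonals*, which we regard as real square matrices whose row and column sums equal one. The *diagonals* are the permutation matrices. A nonnegative pseudodiagonal is a doubly stochastic matrix, and its conforming decompositions are those of Birkhoff (1946).

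For a doubly stochastic matrix $D$, let $\ell(D)$ be the least number of diagonals of which $D$ is a linear combination. Let $\ell^+(D)$ be the least number in a conforming decomposition. Both numbers have a meaning for the products $\Pi_D(A)=\prod A_{ij}^{D_{ij}}$ which occur in the scaling theorems. For positive matrices $A$ and $C$, it takes $\ell(D)$ equations between diagonal products to imply $\Pi_D(A)=\Pi_D(C)$. By the Farkas Lemma, it takes $\ell^+(D)$ inequalities $\Pi_P(A)\le\Pi_P(C)$ between diagonal products to imply $\Pi_D(A)\le\Pi_D(C)$. We ask what conformity costs:

> If $\ell(D)\le k$, how large can $\ell^+(D)$ be? Is it bounded independently of the order of $D$? (1.1)

The number $\ell^+(D)$ has a long history. Marcus and Ree (1959) proved that it is at most $(n-1)^2+1$ for matrices of order $n$, and Brualdi (1982) studied bounds which depend on the zero pattern. Its computation is NP-hard, see Dufossé and Uçar (1016) and Kulkarni, Lee and Singh (2017). The work closest to (1.1) concerns flows in acyclic graphs, with paths in place of diagonals. Cáceres et al. (2022) introduced negative path weights and observed that they can save paths. Their example against the greedy heuristic yields combinations of $k$ paths, with one negative weight, whose conforming decompositions have $2^{k/2}$ terms. The upper bounds in that paper and in Grigorjew et al. (2024) involve the size of the flow values and width parameters of the graph. We know of no earlier bound in terms of $k$ alone, and of no superexponential example.

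Let $\varphi(k)$ be the supremum in (1.1). We prove in Sections 2 and 3 that

$$2^{-o(k)}(\sqrt k/4)^k\le\varphi(k)\le 2k(\sqrt k/2)^k, \tag{1.2}$$

and that 4 may be replaced by 2 when $k$ is a power of two. The growth is explained by the anti-Hadamard problem of Graham and Sloane (1984). If $\chi(k)$ is the largest absolute value of an element in the inverse of a $\pm1$ matrix of order between 2 and $k$, then

$$2\chi(k)\le\varphi(k)\le 10k^2(\log k)\,\chi(k+1). \tag{1.3}$$

Alon and Vũ (1997), extending a construction of Håstad (1994), proved that $\chi(k)=k^{(1/2+o(1))k}$, and our examples are built from their matrices. Section 4 determines how large $k$ must be, relative to the order $n$, for the trivial bound $kn$ to be attained within a constant factor. Section 5 shows that for paths in acyclic graphs the growth is only exponential. We do not determine the base of that exponential, nor do we close the gap in (1.2) for general $k$.

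## 2. Upper bounds for totally unimodular systems

In this section we prove the upper bounds in (1.2) and (1.3), in a setting which covers both diagonals and paths. We begin with notation.

We write $\langle n\rangle=\{1,\dots,n\}$. The vector of ones is $\mathbf 1$, the unit vectors are $e_j$, and logarithms are to base two. A *sign matrix* is a nonsingular matrix $W$ with elements $\pm1$, and $\chi(W)$ is the largest absolute value of an element of $W^{-1}$. Thus $\chi(k)$ is nondecreasing and $\chi(2)=1/2$. The determinant of a $\pm1$ matrix of order $k$ is a multiple of $2^{k-1}$, and by Hadamard's inequality its absolute value is at most $k^{k/2}$.

We call

$$A\xi=b \tag{G}$$

a *zero-one system* if $A$ is totally unimodular, $b$ is integral and nonzero, and no nonnegative solution has a coordinate greater than one. A solution with coordinates in $\{0,1\}$ is a *unit solution*. The unit solutions are the extreme points of the polytope of nonnegative solutions, and hence they are the nonnegative minimal-support solutions. A conforming decomposition of a solution $x\ge0$ is therefore a convex combination of unit solutions. We define $\ell(x)$ and $\ell^+(x)$ as above, with unit solutions in place of diagonals. The equations for pseudodiagonals form a zero-one system.

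**Lemma 2.1** (Hoffman and Kruskal (1956), Baum and Trotter (1978)).

(a) *If $A$ is totally unimodular and $Ay$ is integral, there is an integral vector $g$ with $Ag=Ay$ and $\lfloor y\rfloor\le g\le\lceil y\rceil$.*

(b) *If* (G) *is a zero-one system and $N$ is a positive integer, every integral $g\ge0$ with $Ag=Nb$ is a sum of $N$ unit solutions.* □

We call the vector $g$ in (a) a *rounding* of $y$.

**Lemma 2.2.** *Let $x\ge0$ be a solution of a zero-one system with $\ell(x)\le k$. Then $x$ is a convex combination of at most $k$ solutions $v\ge 0$, each of which satisfies $\ell(v)\le k$ and the following:*

(a) *$Nv$ is integral for some positive integer $N\le 2^{1-k}k^{k/2}$.*

(b) *Every nonzero coordinate of $v$ is at least $1/(2\chi(k+1))$.*

**Proof.** The assertions become weaker as $k$ increases, so we may assume that $\ell(x)=k$. Write $x=Z\lambda$, where the $k$ columns of $Z$ are unit solutions. They are independent, and $\mathbf 1^T\lambda=1$ because $b\ne0$. The set
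$$Q=\{\mu: Z\mu\ge0,\ \mathbf 1^T\mu=1\}$$
is mapped injectively by $Z$ into the unit cube, so it is a polytope of dimension at most $k-1$. By Carathéodory's theorem, $\lambda$ is a convex combination of at most $k$ of its extreme points.

Let $\mu$ be an extreme point and let $v=Z\mu$. There is a matrix $Z_0$, consisting of $k-1$ rows of $Z$, such that $Z_0\mu=0$ and the matrix $F$ obtained by adjoining the row $\mathbf 1^T$ to $Z_0$ is nonsingular. Let $N=|\det F|$. By Cramer's rule $N\mu$ is integral. Replacing each row $r$ of $Z_0$ by $\mathbf 1^T-2r$ turns $F$ into a sign matrix with determinant $\pm2^{k-1}N$. This proves (a).

Next let $r$ be a row of $Z$ with $r\mu=\delta>0$. Adjoin $r$ to $Z_0$ as a last row, obtaining $B$. Since $\mu$ spans the null space of $Z_0$, the matrix $B$ is nonsingular. Therefore
$$W=\begin{pmatrix}1&\mathbf 1^T\\ \mathbf 1&\mathbf 1\mathbf 1^T-2B\end{pmatrix}$$
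is a sign matrix, and $W(-1,\mu^T)^T=-2\delta e_{k+1}$. Thus $1/(2\delta)$ is an element of $W^{-1}$, which proves (b). □

**Theorem 2.3.** *Let $k\ge2$, and let $x\ge0$ be a solution of a zero-one system with $\ell(x)\le k$. Then*

(a) $\ell^+(x)\le 2k(\sqrt k/2)^k\le k^{k/2}$.

(b) $\ell^+(x)\le 10k^2(\log k)\,\chi(k+1)$.

**Proof.** Let $v$ and $N$ be as in Lemma 2.2. By Lemma 2.1(b), $\ell^+(v)\le N$, and (a) follows.

For (b) we use a signed binary expansion, as in the parity fixing of Mumey et al. (2015) and Cáceres et al. (2022). Let $L=\lceil8\chi(k+1)\rceil$ and $p=\lceil\log N\rceil$, and let $g$ be a rounding of $Lv$. Then $g$ is at least 4 on the support of $v$ and vanishes elsewhere.

The vector $d^0=N(Lv-g)$ is integral, it satisfies $Ad^0=0$, and its coordinates are at most $2^p$ in absolute value. For $j=0,\dots,p-1$, let $d^{j+1}$ be a rounding of $d^j/2$ and let $z^j=d^j-2d^{j+1}$. Put $z^p=d^p$. The coordinates of $d^j$ are at most $2^{p-j}$ in absolute value. Hence every $z^j$ has coordinates in $\{0,\pm1\}$. Moreover, $Az^j=0$, each $z^j$ vanishes off the support of $v$, and $d^0=\sum_j2^jz^j$.

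The numbers $\beta_j=2^j/(4N)$, $0\le j\le p$, have sum at most one, and
$$Lv=\Big(1-\sum_j\beta_j\Big)g+\sum_j\beta_j(g+4z^j).$$
The $p+2$ vectors $g$ and $g+4z^j$ are nonnegative integral solutions of $A\xi=Lb$. By Lemma 2.1(b), $\ell^+(v)\le(p+2)L$. Finally, $p+2\le k\log k$ and $L\le10\chi(k+1)$. □

Two examples explain the form of question (1.1). The first shows that the $k$ diagonals cannot be replaced by arbitrary minimal-support pseudodiagonals. The second shows that nonnegativity cannot be dropped.

**Example 2.4.** Index rows and columns by $0,\dots,n$, where $n\ge2$. Let $V_{00}=1-n$ and $V_{0j}=V_{j0}=1$ for $j\in\langle n\rangle$, the other elements being zero. The support of $V$ is a tree in the bipartite graph of rows and columns, so $V$ is a minimal-support pseudodiagonal. The matrix $D=(1-1/n)I+V/n$ is doubly stochastic and has $n$ positive elements in row 0. Thus $\ell^+(D)\ge n$.

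**Example 2.5.** Let $P$ be the matrix of order $2n$ of a product of $n$ disjoint transpositions. The only minimal-support pseudodiagonal conforming to $2I-P$ is $I$. The remainder $I-P$ consists of $n$ disjoint cycles of the bipartite graph, and each requires a term of its own.

## 3. Doubly stochastic matrices with long conforming decompositions

We now turn sign matrices with large inverses into doubly stochastic matrices with large $\ell^+$. The passage goes through weighted graphs, and leads to our main result, Theorem 3.4.

Consider a bipartite multigraph with vertex classes $S$ and $T$, where $|S|>|T|$. Suppose that its edges are partitioned into matchings, called *colors*, and that all edges of color $i$ have the same weight $\lambda_i\ge0$. The *load* of a vertex is the total weight of the edges which meet it. For $\theta\ge1$, we call the graph a *$\theta$-splitter* if every vertex of $T$ has load 1 and every vertex of $S$ has load 1 or $1-1/\theta$. Vertices of the last kind are *slack*.

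The two classes have the same total load, so there are $\theta(|S|-|T|)$ slack vertices. The splitter is *tight* if $|S|=|T|+1$. In that case $\theta$ is the number of slack vertices.

**Lemma 3.1.** *Suppose that there is a $\theta$-splitter with $c$ colors and at most $n$ vertices, and let $d\le\theta$ be a positive integer. Then there is a doubly stochastic matrix $D$ of order $n$ such that*

(a) *$D$ is a linear combination of $c+d$ diagonals, with at most one negative coefficient.*

(b) $\ell^+(D)\ge d\theta$.

**Proof.** Identify the vertices with elements of $\langle n\rangle$. Let $P_i$ be the permutation matrix which exchanges the two ends of every edge of color $i$ and fixes all other indices. Let $R$ permute the slack vertices in a single cycle and fix all other indices. Define
$$D=I+\sum_{i=1}^c\lambda_i(P_i-I)+\frac1{d\theta}\sum_{s=1}^{d-1}(R^s-I). \tag{3.1}$$
Its row and column sums equal one, and $D_{vw}\ge0$ for $v\ne w$. There are at least $d$ slack vertices, so $I,R,\dots,R^{d-1}$ send each of them to $d$ different places. It follows that $D_{vv}$ equals $1/(d\theta)$ at slack vertices, 0 at the other vertices, and 1 outside $S\cup T$. Hence $D$ is doubly stochastic and (a) holds.

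Furthermore, every element of $D$ in $S\times S$ is 0 or $1/(d\theta)$. A diagonal which conforms to $D$ maps $S$ into $S\cup T$. Since $|S|>|T|$, it uses a position in $S\times S$. Its coefficient in a conforming decomposition is therefore at most $1/(d\theta)$, which proves (b). □

The next proof uses two lists of sets which cover each point equally often. Such pairs of lists are familiar from the trades of weighted voting theory, see Taylor and Zwicker (1992).

**Lemma 3.2.** *Let $W$ be a sign matrix of order $k\ge2$, and let $\tau=2^{1-k}|\det W|$. Then there is a $\theta$-splitter with $k-1$ colors such that*
$$\theta\ge2\chi(W),\qquad |S|-|T|=\tau,\qquad |T|\le k^2\tau\theta.$$

**Proof.** Choose $j$ so that $u=W^{-1}e_j$ has a coordinate of absolute value $\chi(W)$. By permuting columns we may assume that it is not the first coordinate. By changing signs of rows, we make the first column of $W$ equal to $\mathbf 1$. By then changing signs of the other columns, we make $u_2,\dots,u_k\ge0$.

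Let $C_r=\{i:W_{ri}=-1\}\subseteq\{2,\dots,k\}$ and $\theta=\mathbf 1^Tu$. The equation $Wu=e_j$ reads
$$\theta-2\sum_{i\in C_r}u_i=\begin{cases}1&\text{if }r=j,\\0&\text{otherwise.}\end{cases} \tag{3.2}$$
In particular, $\theta\ge1$. Every $i\ge2$ belongs to some $C_r$, since column $i$ differs from the first column. Thus $\theta\ge2u_i$ for $i\ge2$, and so $\theta\ge2\chi(W)$.

Define $y$ by $y^TW=\tau\mathbf 1^T$. By Cramer's rule, $y_r$ is $\pm2^{1-k}$ times the determinant of a $\pm1$ matrix of order $k$, and hence it is an integer. The first column of $W$, and its differences with the other columns, give
$$\sum_ry_r=\tau,\qquad \sum_{r:\,i\in C_r}y_r=0\quad(i=2,\dots,k). \tag{3.3}$$
Also $y_j=y^TWu=\tau\theta>0$, and $|y_r|\le k\tau\chi(W)$ for all $r$.

Take $|y_r|$ vertices of *type* $r$, and place them in $S$ if $y_r>0$ and in $T$ if $y_r<0$. For each $i\ge2$, (3.3) shows that $S$ and $T$ contain equally many vertices whose type $r$ has $i\in C_r$. Join these by a perfect matching of color $i$, with weight $\lambda_i=2u_i/\theta$. By (3.2), the vertices of type $j$, which lie in $S$, have load $1-1/\theta$. All other vertices have load 1. □

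**Lemma 3.3.** *For $i=1,2$, let $G_i$ be a tight $\theta_i$-splitter with $c_i$ colors and classes $S_i,T_i$. Then there is a tight $\theta_1\theta_2$-splitter with $c_1+c_2+1$ colors and $|T|=|T_1|+\theta_1|T_2|$.*

**Proof.** For each of the $\theta_1$ slack vertices $v$ of $G_1$, take a copy of $G_2$ with its weights divided by $\theta_1$. The copies share $c_2$ new colors. Identify one vertex of $S_2$ in the copy with $v$. Match the remaining vertices of $S_2$ with $T_2$, using one further color of weight $1-1/\theta_1$.

A vertex which had load $a$ in $G_2$ now has load $1-1/\theta_1+a/\theta_1$, and this is 1 or $1-1/(\theta_1\theta_2)$. Each copy adds $|T_2|$ vertices to each class. □

We call this splitter the *composite* of $G_1$ and $G_2$.

**Theorem 3.4.** *Let $k\ge2$. Then*

(a) $2\chi(k)\le\varphi(k)\le10k^2(\log k)\,\chi(k+1)$.

(b) $2^{-o(k)}(\sqrt k/4)^k\le\varphi(k)\le2k(\sqrt k/2)^k$.

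(c) *As $k$ runs through the powers of two, $\varphi(k)\ge2^{-o(k)}(\sqrt k/2)^k$.*

*Moreover, the lower bounds remain valid when only combinations of $k$ diagonals with at most one negative coefficient are admitted.*

**Proof.** The upper bounds are Theorem 2.3. By Lemma 3.1 with $d=1$, a $\theta$-splitter with at most $k-1$ colors shows that $\varphi(k)\ge\theta$, and does so with at most one negative coefficient. Thus (a) follows from Lemma 3.2.

If $K\ge2$ is a power of two, Lemma 3.2 and Lemma A.1 of the Appendix give a tight $\theta_K$-splitter $G_K$ with $K-1$ colors for which
$$\log\theta_K\ge\tfrac12K\log K-K-O(K^{0.6}),\qquad |T|\le K^2\theta_K. \tag{3.4}$$
This proves (c).

For (b) we pass to general $k$ by a binary expansion, as Alon and Vũ (1997) do for matrices. Write $k=K_1+K_2+\cdots$ with strictly decreasing powers of two. Each tail of this sum is at most half the preceding tail, so $\sum_iiK_i\le2k$. Concavity of the logarithm gives $\sum_iK_i\log(2^{-i}k/K_i)\le0$. Hence $\sum_iK_i\log K_i\ge k\log k-2k$. The composite of the splitters $G_{K_i}$ with $K_i\ge2$ has at most $k-1$ colors, and by (3.4) it has $\log\theta\ge\frac12k\log k-2k-o(k)$. □

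The lower bounds do not depend on the use of diagonals outside the support of $D$. Take $d=1$, discard colors of weight zero, and replace $D$ by $(1-\varepsilon)D+\varepsilon I$. All the diagonals in (3.1) conform to the new matrix. The proof of Lemma 3.1 gives $\ell^+\ge\theta/(1+\varepsilon\theta)$, and since $\ell^+$ is an integer it is at least $\theta$ for small $\varepsilon>0$.

A *step of Birkhoff's algorithm* chooses a conforming diagonal, subtracts the largest multiple of it which leaves the matrix nonnegative, and renormalizes.

**Corollary 3.5.** *For large $k$ there is a convex combination of $k-1$ diagonals which one step of Birkhoff's algorithm can turn into a matrix with $\ell^+\ge k^{(1/2-o(1))k}$.*

**Proof.** Let $D$ be the matrix (3.1) used for Theorem 3.4(b), and let $\Lambda=\sum\lambda_i$. Since $\ell^+(D)>k$, we have $\Lambda>1$. With $E=\Lambda^{-1}\sum\lambda_iP_i$ we have $D=\Lambda E-(\Lambda-1)I$. The set $T$ is nonempty and $D_{vv}=0$ for $v\in T$. So $D$ arises from $E$ by the step which chooses $I$. □

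## 4. Matrices of a given order

Let $\varphi(n,k)$ be the maximum of $\ell^+(D)$ over doubly stochastic matrices of order $n$ with $\ell(D)\le k$. Such a matrix has at most $kn$ nonzero elements, and each step of Birkhoff's algorithm removes at least one. Thus $\varphi(n,k)\le kn$. Here we locate the point at which this bound becomes sharp within a constant factor.

**Theorem 4.1.** *Let $0<\varepsilon\le1$, let $n$ be sufficiently large in terms of $\varepsilon$, and let $\kappa=\log n/\log\log n$. Then*

(a) *If $k\le(2-\varepsilon)\kappa$, then $\varphi(n,k)\le n^{1-\varepsilon/2}$.*

(b) *If $(2+\varepsilon)\kappa\le k\le n$, then $\varepsilon kn/100\le\varphi(n,k)\le kn$.*

**Proof.** In (a) we have $k\le\log n$. By Theorem 2.3, $\varphi(n,k)\le(\log n)^{k/2}\le n^{1-\varepsilon/2}$.

For (b), let $K$ be the largest power of two not exceeding $\kappa/(\log\kappa)^2$. Then $\log K\sim\log\log n$ and $K\log K=o(\kappa)$. By (3.4) and the inequality $\theta_K\le\varphi(K)\le K^{K/2}$, we have $\log\theta_K\sim\frac12K\log K$. Let $H$ be the path with two edges of different colors, both of weight $1/2$. It is a tight 2-splitter with $|T|=1$.

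Choose first $a$ and then $b$ as the largest integers with
$$\theta_K^a\le\frac n{20K^2},\qquad \theta:=2^b\theta_K^a\le\frac n5.$$
Then $\theta>n/10$ and $2K^2<2^b<4K^2\theta_K$. Form the composite of $a$ copies of $G_K$ followed by $b$ copies of $H$. It is a tight $\theta$-splitter, and
$$|T|\le K^2(\theta_K+\dots+\theta_K^a)+(2^b-1)\theta_K^a\le2K^2\theta_K^a+\theta\le2\theta.$$
So it has at most $5\theta\le n$ vertices.

Its number of colors is $c=aK+3b-1$. Now $aK\le K\log n/\log\theta_K=(2+o(1))\kappa$ and $b=o(\kappa)$. For large $n$, therefore, $c\le(2+\varepsilon/2)\kappa$, which implies $k-c\ge\varepsilon k/6$. Apply Lemma 3.1 with $d=\min\{k-c,\theta\}$. Since $\theta>n/10\ge k/10$, we have $d\ge\varepsilon k/10$. Thus $\varphi(n,k)\ge d\theta\ge\varepsilon kn/100$. □

**Corollary 4.2.** *For large $n$, the maximum of $\ell^+(D)/\ell(D)$ over doubly stochastic matrices of order $n$ lies between $n/100$ and $n$.* □

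## 5. Flows in acyclic graphs

We conclude with a class of zero-one systems for which Theorem 2.3 can be much improved. Let $\Gamma$ be the incidence matrix of an acyclic directed graph with distinct vertices $s$ and $t$. A *flow* is a vector $f\ge0$ with $\Gamma f=(\operatorname{val}f)(e_s-e_t)$, where $\operatorname{val}f\ge0$. No coordinate of a flow exceeds its value. Hence $\Gamma\xi=e_s-e_t$ is a zero-one system, and its unit solutions are the directed paths from $s$ to $t$. Let $\psi(k)$ be the supremum of $\ell^+(x)$ over all such systems and all solutions $x\ge0$ with $\ell(x)\le k$.

**Lemma 5.1.** *Let $f$ be a flow which is a linear combination of $k$ paths, and let $\delta>0$. Then there is a flow $y$ with $\operatorname{val}y\le2^k\delta$ and $\min\{f_e,\delta\}\le y_e\le f_e$ for every arc $e$.*

**Proof.** Number the arcs so that every path meets its arcs in increasing order. Let $U$ be a vertex set which contains $t$ but not $s$. Let $\sigma_r$ be the flow into $U$ minus the flow out of $U$ on the first $r$ arcs. For a single path this quantity is 0 or 1, so $\sigma_r$ takes at most $2^k$ values.

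These values cut $[0,\operatorname{val}f]$ into fewer than $2^k$ intervals. As $\sigma_r$ runs from 0 to $\operatorname{val}f$, each interval is crossed upwards in a single step, by an arc entering $U$. Hence some set of fewer than $2^k$ arcs entering $U$ carries a total flow of at least $\operatorname{val}f$.

Give each arc the capacity $\max\{f_e-\delta,0\}$. We have shown that every cut has capacity at least $\operatorname{val}f-2^k\delta$. If $f'$ is a maximum flow for these capacities, then $y=f-f'$ has the required properties, by the max-flow min-cut theorem. □

**Theorem 5.2.** *Let $k\ge2$. Then*

(a) $\psi(k)\le16k(\log k)\,4^k$.

(b) $\psi(k)\ge2^{k-O(k/\log k)}$.

**Proof.** (a): Let $v$ and $N$ be as in Lemma 2.2. Put $f=Nv$, $B=2^{k+2}$ and $J=\lceil\frac12\log k\rceil$, so that $B^J\ge N$ and $J\le\log k$. It suffices to prove that $\ell^+(v)\le JB^2$.

Let $y^0=0$. For $j\in\langle J\rangle$, let $y^j$ be given by Lemma 5.1 with $\delta=2B^j$. The value and the coordinates of $y^j$ are at most $B^{j+1}/2$, and $y^J=f$. Regard flows as circulations by adjoining an arc from $t$ to $s$ which carries the value, and let $g^j$ be a rounding of $(f-y^j)/B^j$. Then $g^0=f$ and $g^J=0$. Therefore
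$$f=\sum_{j=0}^{J-1}B^jd^j,\qquad\text{where } d^j=g^j-Bg^{j+1}.$$
On every arc, including the adjoined one, $B^jd^j$ differs from $y^{j+1}-y^j$ by at most $B^j+B^{j+1}$.

We claim that $d^j\ge0$. Let $e$ be an arc of the original graph. If $f_e\le2B^{j+1}$, then $g^{j+1}_e=0$, and so $d^j_e\ge0$. Otherwise $y_e^{j+1}-y_e^j\ge\frac32B^{j+1}\ge B^j+B^{j+1}$, and again $d^j_e\ge0$. Thus $d^j$ is an integral flow, and its value is at most $B^2/2+B+1\le B^2$. By Lemma 2.1(b) it is a sum of at most $B^2$ paths.

(b): Let $N=2^m-1$. Take vertices $u_1,w_1,\dots,u_{N+1},w_{N+1}$, with $s=u_1$ and $t=w_{N+1}$. For $j\in\langle N\rangle$, take four arcs with flows
$$f(u_j,u_{j+1})=N-j,\quad f(w_j,w_{j+1})=j,\quad f(u_j,w_j)=1,\quad f(w_j,u_{j+1})=0.$$
Add the arc $(u_{N+1},t)$ with flow zero. Each conforming path uses exactly one of the $N$ arcs $(u_j,w_j)$, $j\in\langle N\rangle$. Hence $\ell^+(f/N)\ge N$.

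For $0\le i<m$, let $z^i$ be the path whose $j$th stage depends on the binary digits of weight $2^i$ in $j-1$ and in $j$. If these digits are $00$, $01$, $11$ or $10$, the stage is, respectively, $u_ju_{j+1}$, $u_jw_jw_{j+1}$, $w_jw_{j+1}$ or $w_ju_{j+1}$. Let $c^j$ be the vector which is 1 on $(u_j,w_j)$ and $(w_j,u_{j+1})$, is $-1$ on $(u_j,u_{j+1})$, and is zero elsewhere. If $2^{\nu(j)}$ is the largest power of two dividing $j$, then
$$\sum_{i=0}^{m-1}2^iz^i-f=\sum_{j=1}^N(2^{\nu(j)}-1)c^j. \tag{5.1}$$

By Lemma A.2, all the numbers $2^{\nu(j)}$ are subset sums of one list of $r=O(m/\log m)$ numbers. So the right side of (5.1) is a linear combination of $r+1$ vectors of the form $\sum_{j\in M}c^j$, with $M\subseteq\langle N\rangle$. Adding any such vector to the path $u_1\cdots u_{N+1}t$ gives another path. Hence $\ell(f/N)\le m+r+2$, and (b) follows. □

## Appendix

This Appendix contains the two numerical constructions used above. The first is due to Alon and Vũ, following Håstad (1994). We give a version of their proof because we need the determinant as well as the inverse.

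**Lemma A.1** (Alon and Vũ (1997)). *For $k=2^m\ge2$ there is a sign matrix $W$ of order $k$ with $|\det W|=2^{k-1}$ and*
$$\log\chi(W)\ge\tfrac12k\log k-k-O(k^{0.6}).$$

**Proof.** List the subsets of $\langle m\rangle$ as $\alpha_1,\dots,\alpha_k$, with nondecreasing sizes $s_i$, so that each arises from its predecessor by adding an element or exchanging one. Such a list exists: the subsets of one size have a revolving-door order (Nijenhuis and Wilf (1978)), which after relabeling starts at any prescribed subset.

Index the columns by $v\in\{0,1\}^m$, and define row vectors
$$\mu_\alpha(v)=\prod_{h\in\alpha}v_h,\qquad \pi_\alpha(v)=\prod_{h\in\alpha}(1-2v_h)=\sum_{\delta\subseteq\alpha}(-2)^{|\delta|}\mu_\delta(v).$$
Let the first row of $W$ be $\mathbf 1^T$. With $\alpha=\alpha_i$, $\beta=\alpha_{i+1}$ and $\gamma=\alpha\cap\beta$, let row $i+1$ agree with $\pi_\beta$ where $\mu_\gamma=1$ and with $\pi_\alpha$ elsewhere. This row equals
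$$\pi_\alpha+2(-1)^{|\gamma|}(\eta\mu_\alpha-\mu_\beta), \tag{A.1}$$
where $\eta=1$ for an exchange and $\eta=0$ for an addition.

The matrix $M$ with rows $\mu_{\alpha_i}$ is unit triangular after its columns are reordered. By (A.1), $W=LM$, where $L$ is lower triangular with diagonal elements $1,\pm2,\dots,\pm2$. Thus $|\det W|=2^{k-1}$.

For the estimate we may assume that $m\ge6$. Let $j$ be the first index with $s_j=5$, and let $F=MW^{-1}e_j=L^{-1}e_j$. Then $F_i=0$ for $i<j$, and $|F_j|=1/2$. For $j\le i<k$, (A.1) gives
$$|F_{i+1}|\ge(2^{s_i-1}-1)|F_i|-2^{s_i-2}\sum_{l<i}|F_l|.$$
We claim that
$$|F_{i+1}|\ge(2^{s_i-1}-5)|F_i|\ge2^{s_i-2}|F_i|.$$
This is clear for $i=j$. If it holds for the indices from $j$ to $i-1$, then $\sum_{l<i}|F_l|\le2|F_{i-1}|\le2^{4-s_i}|F_i|$, and so it holds for $i$.

Now $\log(2^{s-1}-5)=s-1-O(2^{-s})$ for $s\ge5$. Summing over all indices, $\sum_i(s_i-1)=km/2-k$ and $\sum_i2^{-s_i}=(3/2)^m$. The indices $i<j$ and $i=k$ contribute $O(m^4)$ to the first sum. Hence $\log|F_k|\ge km/2-k-O(k^{0.6})$. The last row of $M$ is a unit vector, so $F_k$ is an element of $W^{-1}$. □

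Representations of powers of two as subset sums were studied by Moulton (2001). The cancellation below is of the kind used for coin weighing by Lindström (1965).

**Lemma A.2.** *For $m\ge2$ there is a list of $O(m/\log m)$ integers which has each of $1,2,\dots,2^{m-1}$ as a subset sum.*

**Proof.** Let $p$ be the least positive integer for which $M=\binom{3p}p$ satisfies $pM\ge m$. Then $M=O(m/\log m)$. Let $\alpha_0,\dots,\alpha_{M-1}$ be the $p$-element subsets of $\langle3p\rangle$. For each $\gamma\subseteq\langle3p\rangle$ with $|\gamma|\le p$, put
$$a_\gamma=(-1)^{|\gamma|}\sum_{h:\ \gamma\subseteq\alpha_h}2^{ph}.$$
There are at most $2M$ such numbers, since $\binom{3p}{l-1}\le\frac12\binom{3p}l$ for $l\le p$.

Fix $i$ and a set $\beta\subseteq\alpha_i$ of even size, and sum $a_\gamma$ over all $\gamma$ with $\gamma\cap\alpha_i=\beta$. For $h\ne i$, the terms containing $2^{ph}$ cancel in pairs, as one sees by adding or removing a fixed element of $\alpha_h\setminus\alpha_i$. So the sum is $2^{pi}$. The $2^{p-1}$ choices of $\beta$ give disjoint sublists with this sum. For $0\le q<p$, the union of $2^q$ of them has sum $2^{pi+q}$. □
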